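\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{On the Limit of the Actor-Critic Iterates\\ for Reinforcement Learning with Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement learning with a parameterized policy is a non-convex problem, and the general guarantee for actor-critic is that the gradient of the value becomes small. For Boltzmann policies the parameters often diverge, so this guarantee leaves open whether the policy converges, how fast, and to what. We answer these questions for every discounted Markov decision process and every actor feature map with finitely many values, which covers all finite problems and tile coding of continuous ones. No genericity, mixing or expressiveness condition is placed on the problem or on the actor. With probability one, the parameters have the expansion $w_1\log t+w_2\log\log t+\dots+\theta_\infty+o(1)$, where $t$ is the accumulated step-size and the vectors $w_j$ are orthogonal. Hence the policy converges, and diverging parameters converge in direction. The gap to the limiting value is $(\|w_1\|^2+o(1))/t$, and $w_1$ is a maximum-margin separator when the discarded actions are strictly worse. The result holds for exact policy gradient with a constant step-size. With enough rollouts, it holds for step-sizes $k^{-\alpha}$ and any critic with error $k^{-b}$ when $\alpha+b>1$. Examples show that this threshold is sharp and that convergence can fail with infinitely many feature values. The main step is a form of Thom's gradient conjecture at infinity for functions built from exponentials of linear forms.
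\end{abstract}

\section{Introduction}\label{sec:intro}

Actor-critic methods improve a parameterized policy by stochastic gradient ascent, using a second learner to estimate the action values in the gradient \citep{konda}. \citet{kumar} gave a finite-time analysis that treats the critic as a black box. If its error after $k$ steps is $O(k^{-b})$ with $b\le 1/2$, then some actor among the first $O(\epsilon^{-1/b})$ has squared gradient norm below $\epsilon$.

Their experiments raise questions that such a bound cannot address. They monitor the normalized parameter $\theta_k/\|\theta_k\|$, although nothing shows that it has a limit. They also observe that different critics lead to different policies, and suggest a link between optimization and generalization. To study either matter one needs to know where the iterates go. For Boltzmann policies a small gradient gives little information, since the gradient is small near every deterministic policy. Classical results on the convergence of iterates do not apply either, since they require bounded parameters.

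\vspace{3mm}
{\bf\noindent Convergence of the Actor} We determine the actor's trajectory up to an error that tends to zero. Let $t_k$ be the sum of the step-sizes before update $k$, and let $J$ be the value. Theorem \ref{thm:main} shows that, almost surely,
\begin{equation}\label{eq:intro}
\theta_k=w_1\log t_k+w_2\log\log t_k+\dots+\theta_\infty+o(1),
\qquad
J(\pi_\infty)-J(\theta_k)=\frac{\|w_1\|^2+o(1)}{t_k},
\end{equation}
where $\pi_\infty$ is the limit of the policies. The rewards may have ties, the stationary points may be degenerate, and the policy class need not contain a good policy. The pair $(J(\pi_\infty),w_1)$ lies in a finite set that does not depend on the critic, the step-sizes or the initialization. When the actions discarded by $\pi_\infty$ have negative advantage, $1/\|w_1\|$ is the largest margin by which the features separate them from the retained actions. The constant in the convergence rate is then the inverse squared margin of the learned policy. Table \ref{tab} lists the admissible step-sizes.

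\begin{table}[t]
\centering
\begin{tabular}{c|c|c|c}
Critic method & Critic rate $b$ & Rollouts per update & Step-size $k^{-\alpha}$\\ \hline
Exact gradient & -- & -- & $0\le\alpha<1$\\ \hline
Monte Carlo & -- & $1$ & $2/3<\alpha<1$\\ \hline
TD(0) & $1/4$ & $1$ & $3/4<\alpha<1$\\ \hline
TD(0), well-conditioned features & $1/2$ & $\lceil\sqrt k\rceil$ & $1/2<\alpha<1$\\ \hline
Generic & $b\le 2/3$ & $k$ & $1-b<\alpha<1$
\end{tabular}
\caption{Settings in which \eqref{eq:intro} holds. The lower threshold in the last row is sharp (Section \ref{sec:slow}).}\label{tab}
\end{table}

The sample complexity of stationarity has been sharpened since the work of Kumar et al.; see \citet{xu} and \citet{paczolay}. Stronger conclusions have required more structure. With one parameter per state-action pair, softmax policy gradient converges in value \citep{agarwal} at rate $O(1/k)$ \citep{mei20}. In the same tabular setting, last-iterate bounds are known for actor-critic \citep{hamza}, and policy convergence is known for mirror descent methods \citep{liwei}. With linear features, global convergence holds in bandits whose features preserve the order of the rewards in a suitable sense \citep{mei23,lin}, and under entropy regularization with realizability \citep{chen}. For analytic objectives, \citet{tadic} proves convergence of stochastic gradient iterates on the event that they stay bounded. We know of no earlier proof that the policy or the direction converges for all rewards and features, even with exact gradients.

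The closest results come from classification. \citet{soudry} found an expansion in iterated logarithms, with a maximum-margin leading term, for logistic regression on separable data. That problem is convex, and the form of \eqref{eq:intro} is modeled on their result. \citet{lyu} and \citet{ji} treat homogeneous networks through the normalized margin, and the latter prove directional convergence using o-minimality. The value of a policy is neither concave nor of their homogeneous form, and its exponential terms have both signs and can cancel.

Our tools come from the study of gradient trajectories. Bounded trajectories of o-minimal functions converge \citep{kurdyka}. Thom's conjecture that convergent trajectories of analytic functions have a limiting secant was proved by \citet{kmp}, and its analogue at infinity for semialgebraic functions by \citet{grandjean}. These theorems do not cover unbounded trajectories of exponential functions, but we borrow their method of testing inequalities along definable curves. The new step is an approximate Euler identity, valid in a thin cone around any ray, which takes the place of homogeneity. It traps the trajectory near one ray. Removing the motion along that ray leaves a problem of the same type, with one dimension fewer and with time $\log t$.

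Section \ref{sec:rl} states the problem and Section \ref{sec:alg} the algorithm. Section \ref{sec:main} gives the main result for a generic critic, and Section \ref{sec:critics} specializes it. Section \ref{sec:margin} identifies the margin, and Section \ref{sec:examples} shows the limits of the result. The longer proofs are in the appendix.

\section{Reinforcement Learning}\label{sec:rl}

Consider a Markov decision process (MDP) with a measurable state space $\cS$, a finite action set $\cA$, a transition kernel $\mathbb P$, a reward $|R(s,a)|\le U_R$, a discount factor $\gamma\in(0,1)$, and an arbitrary law for the initial state. The value of a policy $\pi$ is
\[
J(\pi)=\E_\pi\sum_{n\ge0}\gamma^nR(s_n,a_n).
\]
We write $V_\pi$ and $Q_\pi$ for the value and action-value functions, and $A_\pi=Q_\pi-V_\pi$ for the advantage. The discounted occupancy measure is $\rho_\pi=(1-\gamma)\sum_n\gamma^n\,\mathrm{Law}(s_n,a_n)$, and $\|\cdot\|_{\rho_\pi}$ is the norm of $L^2(\rho_\pi)$. The actor is a Boltzmann policy with features $\phi(s,a)\in\R^d$:
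\[
\pi_\theta(a\mid s)=\frac{\exp(\theta^\top\phi(s,a))}{\sum_{a'}\exp(\theta^\top\phi(s,a'))}.
\]
We abbreviate $J(\theta)=J(\pi_\theta)$, and likewise $Q_\theta$, $A_\theta$ and $\rho_\theta$.

\begin{assumption}\label{as:features}
The map $s\mapsto(\phi(s,a))_{a\in\cA}$ is measurable and takes finitely many values.
\end{assumption}

This is automatic when $\cS$ is finite. It also holds for tile coding or state aggregation in a continuous space, and for policies that see one of finitely many observations. It does not restrict the dynamics, the reward or the critic's features.

\section{From Policy Gradient to Actor-Critic}\label{sec:alg}

The policy gradient theorem \citep{sutton} states that
\[
\nabla J(\theta)=\E_{\pi_\theta}\sum_{n\ge0}\gamma^nQ_\theta(s_n,a_n)\nabla\log\pi_\theta(a_n\mid s_n).
\]
Algorithm \ref{alg} truncates this sum and replaces $Q_\theta$ by the output of a critic. It is the discounted update of \citet{kumar}, with the option of averaging several rollouts. Their case is $m=0$.

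\begin{algorithm}[h]
\caption{Generic Actor-Critic}\label{alg}
\begin{algorithmic}[1]
\Require $\theta_1\in\R^d$, step-sizes $\eta_k=\eta k^{-\alpha}$ with $\eta>0$ and $0\le\alpha<1$, batch exponent $m\ge0$
\For{$k=1,2,\dots$}
\State Obtain from the critic an estimate $\hat Q_k$ of $Q_{\theta_k}$
\State Draw $\lceil k^m\rceil$ fresh independent rollouts of $\pi_{\theta_k}$, each of length $k$
\State Let $\hat g_k$ be the average over the rollouts of $\sum_{n<k}\gamma^n\hat Q_k(s_n,a_n)\nabla\log\pi_{\theta_k}(a_n\mid s_n)$
\State $\theta_{k+1}\gets\theta_k+\eta_k\hat g_k$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{as:critic}
For some $b>0$, the critic satisfies $\E\|\hat Q_k-Q_{\theta_k}\|_{\rho_{\theta_k}}^2=O(k^{-2b})$.
\end{assumption}

This is a mean-square version of the critic condition of Kumar et al. We measure the error under the current policy, so the critic need not learn the values of actions that are no longer taken. The analysis uses the algorithm only through the following decomposition.

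\begin{lemma}\label{lem:decomp}
Under Assumptions \ref{as:features} and \ref{as:critic}, there is a filtration $(\mathcal F_k)$ to which $\theta_k$ and $\beta_k$ are adapted, with
\begin{equation}\label{eq:decomp}
\begin{gathered}
\theta_{k+1}=\theta_k+\eta_k\big(\nabla J(\theta_k)+\beta_k+\zeta_k\big),\\
\E\|\beta_k\|^2=O(k^{-2b}),\qquad \E[\zeta_k\mid\mathcal F_k]=0,\qquad \E\|\zeta_k\|^2=O(k^{-m}).
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal F_k$ be the history up to and including $\hat Q_k$. Set $\beta_k=\E[\hat g_k\mid\mathcal F_k]-\nabla J(\theta_k)$ and $\zeta_k=\hat g_k-\E[\hat g_k\mid\mathcal F_k]$. The score is bounded by $B=2\max\|\phi\|$, so the Cauchy--Schwarz inequality gives
\[
\|\beta_k\|\le\frac{B\|\hat Q_k-Q_{\theta_k}\|_{\rho_{\theta_k}}}{1-\gamma}+\frac{BU_R\gamma^k}{(1-\gamma)^2},
\qquad
\E[\|\zeta_k\|^2\mid\mathcal F_k]\le\frac{B^2\|\hat Q_k\|^2_{\rho_{\theta_k}}}{(1-\gamma)^2k^m}.
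\]
Assumption \ref{as:critic} and the bound $|Q_\theta|\le U_R/(1-\gamma)$ complete the proof.
\end{proof}

\section{The Limit of Generic Actor-Critic}\label{sec:main}

We first isolate the property of $J$ that drives the result. Let $\R^{\R}_{\rm an}$ be the real field expanded by all restricted analytic functions and all power functions $x\mapsto x^r$, $x>0$, $r\in\R$. We call $F:\R^n\to\R$ \emph{tame} if it is $C^1$ and
\[
(x_1,\dots,x_n)\longmapsto F(\log x_1,\dots,\log x_n)
\]
is definable in $\R^\R_{\rm an}$. Appendix \ref{app:tame} lists the facts about definability that we use. Every function $e^{v^\top z}$ is tame. Tameness is preserved by sums, products, quotients with nonvanishing denominator, and affine changes of variables.

\begin{lemma}\label{lem:tame}
Under Assumption \ref{as:features}, $J$ is tame and has bounded derivatives of every order. In particular, $\nabla J$ is Lipschitz with some constant $L$.
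\end{lemma}

\begin{proof}
The policy is described by a finite table $(\pi_{ia})$, where $i$ ranges over the values in Assumption \ref{as:features}. The expected reward at time $n$ is a polynomial $P_n$ in this table, and $|P_n(\pi)|\le U_R(\max_i\sum_a|\pi_{ia}|)^{n+1}$ even for complex entries. Hence $\sum_n\gamma^nP_n$ is analytic on a neighborhood of the compact polytope of stochastic tables, and its restriction to that polytope is definable. The entries of $\pi_\theta$ are tame and have bounded derivatives of every order. Composition gives both claims.
\end{proof}

A first consequence is that gradient domination, which is usually assumed, always holds relative to finitely many levels.

\begin{proposition}\label{prop:dom}
Under Assumption \ref{as:features}, there are a finite set $\mathcal V\subset\R$ and $\kappa>0$ such that $\|\nabla J(\theta)\|\ge\kappa\,\mathrm{dist}(J(\theta),\mathcal V)$ for all $\theta\in\R^d$.
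\end{proposition}

\begin{proof}See Appendix \ref{app:tame}.\end{proof}

This inequality controls the values. It does not control the iterates, whose path may have infinite length, and for them we need the next theorem. Write $\ell_1(t)=\log t$ and $\ell_{j+1}(t)=\log\ell_j(t)$. The variable $u$ below serves only for the induction and is absent in the applications.

\begin{theorem}\label{thm:flow}
Let $F(u,x)$ be tame on $\R^n\times\R^d$, with $n\ge0$. Let $(u(t),x(t))$, $t\ge t_0$, be a locally absolutely continuous path along which $f(t)=F(u(t),x(t))$ is bounded below. Suppose that, for almost every $t$,
\begin{equation}\label{eq:hyp}
\|\dot x+\nabla_xF\|\le\varepsilon(t),\qquad\|\nabla_uF\|\le\varepsilon(t),\qquad|\dot u^\top\nabla_uF|\le\varepsilon(t)^2,
\end{equation}
where $\int_t^\infty\varepsilon^2=O(t^{-1-\delta})$ for some $\delta>0$. Then there are pairwise orthogonal vectors $w_1,\dots,w_d$ and a vector $x_\infty$ such that
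\begin{equation}\label{eq:flow}
x(t)=\sum_{j=1}^dw_j\ell_j(t)+x_\infty+o(1).
\end{equation}
If some $w_j$ is zero, so are the later ones. Moreover, $f$ has a limit $f_\infty$, and
\[
t\,(f(t)-f_\infty)\to\|w_1\|^2,\qquad \liminf_{t\to\infty}\|t\,\nabla_xF+w_1\|=0.
\]
\end{theorem}

\begin{proof}See Appendix \ref{app:flow}.\end{proof}

We can now state the main result. Let $t_k=\sum_{j<k}\eta_j$, so that $t_k\sim\eta k^{1-\alpha}/(1-\alpha)$.

\begin{theorem}\label{thm:main}
Let Assumption \ref{as:features} hold and let $(\theta_k)$ satisfy \eqref{eq:decomp}. Suppose that
\begin{equation}\label{eq:cond}
\alpha+b>1\qquad\text{and}\qquad3\alpha+m>2,
\end{equation}
and that $\eta<2/L$ if $\alpha=0$. Then, with probability one, there are pairwise orthogonal vectors $w_1,\dots,w_d$ and a vector $\theta_\infty$ such that
\begin{equation}\label{eq:main}
\theta_k=\sum_{j=1}^dw_j\ell_j(t_k)+\theta_\infty+o(1),
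\end{equation}
and the following statements hold.
\begin{enumerate}[label=(\roman*)]
\item The policies $\pi_{\theta_k}$ converge to a policy $\pi_\infty$. At state $s$ it is supported on the actions that maximize $(w_1^\top\phi(s,a),\dots,w_d^\top\phi(s,a))$ lexicographically, with weights proportional to $\exp(\theta_\infty^\top\phi(s,a))$.
\item Either $w_1=0$ and $\theta_k\to\theta_\infty$, or $\theta_k/\|\theta_k\|\to w_1/\|w_1\|$.
\item $t_k\,(J(\pi_\infty)-J(\theta_k))\to\|w_1\|^2$, and $\min_{j\le k}\|\nabla J(\theta_j)\|^2=O(t_k^{-2})$.
\item The pair $(J(\pi_\infty),w_1)$ belongs to a finite set that depends only on the MDP and on $\phi$.
\end{enumerate}
\end{theorem}

\begin{proof}See Appendices \ref{app:discrete} and \ref{app:main}.\end{proof}

The rule in (i) applies to arbitrary feature vectors. The actor's behavior therefore also converges at states that never occur in training.

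\begin{remark}
The expansion uses only that the objective is tame and bounded, with Lipschitz gradient and Hessian. It therefore holds for gradient descent on least squares with a sigmoid link. It also holds for the combined key-query matrix of one softmax attention layer, with a fixed prediction head, an analytic loss and any finite data set. For the latter model, \citet{tarzanagh} prove directional convergence under conditions on the data or the initialization.
\end{remark}

\section{Rates of Policy Gradient and Classic Actor-Critic}\label{sec:critics}

Exact policy gradient satisfies \eqref{eq:decomp} for all $b$ and $m$. With any constant step-size $\eta<2/L$, the gap to the limiting value is thus $(\|w_1\|^2+o(1))/(\eta k)$. If $\hat Q_k(s_n,a_n)$ is replaced by the discounted sum of the remaining rewards in the rollout, then $\hat g_k$ is bounded and has bias $O(k\gamma^k)$. This gives the Monte Carlo row of Table \ref{tab}.

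For a linear critic we assume, as do Kumar et al., that $Q_\theta=\xi_\theta^\top\varphi$ for all $\theta$, where $\varphi$ is bounded and $\xi_\theta$ lies in a fixed closed ball $\Xi$. At update $k$ the critic starts in $\Xi$ and takes $k$ projected TD(0) steps
\[
\xi_{i+1}=\Pi_\Xi\Big[\xi_i+\lambda_i\big(R(s,a)+\gamma\xi_i^\top\varphi(s',a')-\xi_i^\top\varphi(s,a)\big)\varphi(s,a)\Big].
\]
Each step uses a fresh pair $(s,a)\sim\rho_{\theta_k}$ and its on-policy successor $(s',a')$.

\begin{corollary}\label{cor:td}
Under Assumption \ref{as:features}, the conclusions of Theorem \ref{thm:main} hold for this critic in each of the following cases.
\begin{enumerate}[label=(\roman*)]
\item $\lambda_i=k^{-1/2}$, the critic returns its average iterate, $m=0$ and $\alpha>3/4$.
\item $\E_{\rho_\theta}[\varphi\varphi^\top]\succeq\omega I$ for some $\omega>0$ and all $\theta$, $\lambda_i=1/((1-\sqrt\gamma)\omega i)$, the critic returns its last iterate, $m=1/2$ and $\alpha>1/2$.
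\end{enumerate}
\end{corollary}

\begin{proof}
We follow the argument of \citet{bhandari}. Fix $\theta=\theta_k$, and let $\Delta_i=(\xi_i-\xi_\theta)^\top\varphi$ and $D_i=\E\|\xi_i-\xi_\theta\|^2$. The law of $(s',a')$ is at most $\rho_\theta/\gamma$. Given $\xi_i$, Cauchy--Schwarz then yields
\[
\E\big[\Delta_i(s,a)(\gamma\Delta_i(s',a')-\Delta_i(s,a))\big]\le-(1-\sqrt\gamma)\|\Delta_i\|_{\rho_\theta}^2 .
\]
By the Bellman equation and the boundedness of the updates,
\[
D_{i+1}\le D_i-2\lambda_i(1-\sqrt\gamma)\E\|\Delta_i\|^2_{\rho_\theta}+C\lambda_i^2,
\]
with $C$ independent of $\theta$. In case (i), summation and convexity give Assumption \ref{as:critic} with $b=1/4$. In case (ii), $D_{i+1}\le(1-2/i)D_i+O(i^{-2})$, so $D_i=O(1/i)$ and $b=1/2$. Condition \eqref{eq:cond} holds in both cases.
\end{proof}

\section{The Margin of the Limiting Policy}\label{sec:margin}

In this section $\cS$ is finite. Let $\cA_\infty(s)$ be the support of $\pi_\infty(\cdot\mid s)$, and let $\cS_\infty$ be the set of states that $\pi_\infty$ visits with positive probability. Choose $a_s\in\cA_\infty(s)$ and put $\chi_{sa}=\phi(s,a_s)-\phi(s,a)$. The \emph{discarded} pairs are
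\[
\mathcal D=\{(s,a):s\in\cS_\infty,\ a\notin\cA_\infty(s)\}.
\]

\begin{corollary}\label{cor:margin}
In the setting of Theorem \ref{thm:main}, almost surely on the event that $A_{\pi_\infty}<0$ on $\mathcal D$, the vector $w_1$ is the unique solution of
\begin{equation}\label{eq:svm}
\min_w\|w\|^2\quad\text{subject to}\quad w^\top\chi_{sa}\ge1\ \text{ for }(s,a)\in\mathcal D,\qquad w^\top\chi_{sa}=0\ \text{ for }s\in\cS,\ a\in\cA_\infty(s).
\end{equation}
\end{corollary}

\begin{proof}See Appendix \ref{app:margin}.\end{proof}

The hypothesis holds, for instance, when $\pi_\infty$ is optimal at every state and optimal actions are unique. The critic may influence which policy is reached. Once that policy is known, however, \eqref{eq:svm} fixes both the direction and the rate constant, and the sizes of the reward gaps play no role. For tabular features and a deterministic $\pi_\infty$, solving \eqref{eq:svm} gives
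\[
J(\pi_\infty)-J(\theta_k)=\frac{|\cS_\infty|\,(1-1/|\cA|)+o(1)}{t_k}.
\]

\section{Examples}\label{sec:examples}

Below, $\mathbf e_j$ is a coordinate vector and $\theta^j$ is a coordinate of $\theta$. The symbol $\asymp$ means equality up to positive constant factors.

\subsection{Every iterated logarithm occurs}

Take states $1,\dots,d$ and an absorbing state with zero reward, and start at state $1$. At state $j$, the action \emph{stop} has feature $\mathbf e_j$ and reward $0$, and leads to the absorbing state. The action \emph{continue} has feature $0$ and reward $-\gamma^{1-j}$, and leads to $j+1$, or to the absorbing state if $j=d$. With $\varrho_j=1/(1+e^{\theta^j})$,
\[
J=-\sum_{i=1}^d\varrho_1\cdots\varrho_i,\qquad\partial_jJ=(1-\varrho_j)\sum_{i\ge j}\varrho_1\cdots\varrho_i .
\]
Under exact policy gradient from $0$, every coordinate increases. The increment of $e^{\theta^j}$ at update $k$ is $\asymp\eta_ke^{-\theta^1-\dots-\theta^{j-1}}$. Induction on $j$ gives $\theta_k^j=\ell_j(t_k)+O(1)$, so $w_j=\mathbf e_j$ for all $j$. Each further mistake needed to reach a state slows learning there by another logarithm.

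\subsection{A slower critic can prevent convergence}\label{sec:slow}

\begin{proposition}
If $\alpha+b\le1$, then for every $m$ there are a one-state MDP and a critic satisfying Assumption \ref{as:critic} for which neither $\pi_{\theta_k}$ nor $\theta_k/\|\theta_k\|$ converges.
\end{proposition}

\begin{proof}
Let $\cA=\{-1,1\}$, $\phi(a)=a$ and $R=0$. Let $\hat Q_k(a)=\sigma_kk^{-b}a$ with $\sigma_k=\pm1$. Then
\[
\hat Q_k(a)\nabla\log\pi_\theta(a)=\sigma_kk^{-b}(1-a\tanh\theta).
\]
So $\theta$ moves in the direction $\sigma_k$ by at least $\eta k^{-\alpha-b}(1-|\tanh\theta_k|)$. Take $\sigma_k=1$ until $\theta_k\ge1$, then $\sigma_k=-1$ until $\theta_k\le-1$, and repeat. Every phase ends because $\sum_kk^{-\alpha-b}=\infty$.
\end{proof}

In particular, the choice $\alpha=1/2$ with $b\le1/2$, which suffices for stationarity, does not guarantee a limiting policy.

\subsection{Infinitely many feature values}

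\begin{proposition}
There is an MDP with countably many states, two actions, bounded rewards and bounded features in $\R^2$ on which exact policy gradient with $\eta_k=k^{-1/2}$ converges neither in policy nor in direction.
\end{proposition}

\begin{proof}
At every time the state $n\ge0$ is drawn afresh with probability $2^{-n-1}$. Action $0$ has zero feature and zero reward. At state $0$, action $1$ has feature $\mathbf e_1-\mathbf e_2$ and zero reward. At state $n\ge1$ it has feature $2^{-n}\mathbf e_{i(n)}$ and reward $c_n\in[0,1]$, where $i(n)$ is $1$ for odd $n$ and $2$ for even $n$. Then
\[
J(\theta)=\frac1{1-\gamma}\sum_{n\ge1}\frac{2^{-n-1}c_n}{1+\exp(-2^{-n}\theta^{i(n)})}.
\]
Start from $0$. Suppose that $c_1,\dots,c_n$ are positive, with $n\ge2$, and that the later rewards vanish. For $j\in\{n-1,n\}$, the increments of $\exp(2^{-j}\theta^{i(j)})$ are $\asymp\eta_k$, so $\theta_k^{i(j)}\sim2^j\log t_k$. Hence at some update $k_n\ge n$,
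\[
\theta^{i(n)}>\tfrac32\,\theta^{i(n-1)}>n .
\]
The first $k_n$ iterates depend continuously on $(c_j)$ in the supremum norm. These inequalities therefore persist if all later rewards are below some threshold. Set $c_1=c_2=1$, and choose each further $c_j>0$ below all earlier thresholds. Then $\theta^1/\theta^2$ is above $3/2$ infinitely often and below $2/3$ infinitely often. Also, $\pi_{\theta_k}(1\mid0)$ has both $0$ and $1$ as limit points.
\end{proof}

\subsection{Discussion}

Theorem \ref{thm:main} justifies the normalized parameter as an object of study for Boltzmann actors with finitely many feature values. The last example shows that boundedness of the features is not enough for this, and the theorem does not cover Gaussian actors. The results are asymptotic. They give no bound on the time before \eqref{eq:main} becomes accurate, and even tabular softmax policy gradient can have exponentially long transients \citep{li}. The limiting policy need not be optimal. Finally, we have shown that the first condition in \eqref{eq:cond} is sharp, but not the second. The case of a single rollout with $1/2<\alpha\le2/3$ remains open.

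\begin{thebibliography}{99}\small
\bibitem[Agarwal et al.(2021)]{agarwal} A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: optimality, approximation, and distribution shift. \emph{JMLR} 22, 2021.
\bibitem[Bhandari et al.(2018)]{bhandari} J. Bhandari, D. Russo, R. Singal. A finite time analysis of temporal difference learning with linear function approximation. \emph{COLT}, 2018.
\bibitem[Chen et al.(2026)]{chen} Z. Chen, D. \v{S}i\v{s}ka, L. Szpruch. Global linear convergence of entropy-regularized softmax policy gradient beyond tabular MDPs. arXiv:2605.24939, 2026.
\bibitem[van den Dries and Miller(1996)]{vdd} L. van den Dries, C. Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.} 84, 1996.
\bibitem[Grandjean(2007)]{grandjean} V. Grandjean. On the limit set at infinity of a gradient trajectory of a semialgebraic function. \emph{J. Differential Equations} 233, 2007.
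\bibitem[Hamza and Chen(2026)]{hamza} I. Hamza, Z. Chen. Achieving $\epsilon^{-2}$ sample complexity for single-loop actor-critic under minimal assumptions. arXiv:2605.13639, 2026.
\bibitem[Ji and Telgarsky(2020)]{ji} Z. Ji, M. Telgarsky. Directional convergence and alignment in deep learning. \emph{NeurIPS}, 2020.
\bibitem[Konda and Tsitsiklis(2000)]{konda} V. Konda, J. Tsitsiklis. Actor-critic algorithms. \emph{Advances in Neural Information Processing Systems} 12, 2000.
\bibitem[Kumar et al.(2019)]{kumar} H. Kumar, A. Koppel, A. Ribeiro. On the sample complexity of actor-critic method for reinforcement learning with function approximation. arXiv:1910.08412, 2019; \emph{Machine Learning} 112, 2023.
\bibitem[Kurdyka(1998)]{kurdyka} K. Kurdyka. On gradients of functions definable in o-minimal structures. \emph{Ann. Inst. Fourier} 48, 1998.
\bibitem[Kurdyka et al.(2000)]{kmp} K. Kurdyka, T. Mostowski, A. Parusi\'nski. Proof of the gradient conjecture of R. Thom. \emph{Ann. of Math.} 152, 2000.
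\bibitem[Li et al.(2023)]{li} G. Li, Y. Wei, Y. Chi, Y. Chen. Softmax policy gradient methods can take exponential time to converge. \emph{Math. Programming} 201, 2023.
\bibitem[Li and Wei(2026)]{liwei} W. Li, K. Wei. On the policy convergence of policy mirror descent methods. arXiv:2607.11626, 2026.
\bibitem[Lin et al.(2025)]{lin} M. Q. Lin, J. Mei, et al. Rethinking the global convergence of softmax policy gradient with linear function approximation. Preprint, 2025.
\bibitem[Lyu and Li(2020)]{lyu} K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. \emph{ICLR}, 2020.
\bibitem[Mei et al.(2020)]{mei20} J. Mei, C. Xiao, C. Szepesv\'ari, D. Schuurmans. On the global convergence rates of softmax policy gradient methods. \emph{ICML}, 2020.
\bibitem[Mei et al.(2023)]{mei23} J. Mei, B. Dai, A. Agarwal, M. Ghavamzadeh, C. Szepesv\'ari, D. Schuurmans. Ordering-based conditions for global convergence of policy gradient methods. \emph{NeurIPS}, 2023.
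\bibitem[Miller(1994)]{miller} C. Miller. Expansions of the real field with power functions. \emph{Ann. Pure Appl. Logic} 68, 1994.
\bibitem[Paczolay et al.(2026)]{paczolay} G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, M. Restelli. Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. arXiv:2610.03165, 2026.
\bibitem[Soudry et al.(2018)]{soudry} D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. \emph{JMLR} 19, 2018.
\bibitem[Sutton et al.(2000)]{sutton} R. Sutton, D. McAllester, S. Singh, Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. \emph{Advances in Neural Information Processing Systems} 12, 2000.
\bibitem[Tadi\'c(2015)]{tadic} V. Tadi\'c. Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. \emph{Stochastic Process. Appl.} 125, 2015.
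\bibitem[Tarzanagh et al.(2023)]{tarzanagh} D. A. Tarzanagh, Y. Li, C. Thrampoulidis, S. Oymak. Transformers as support vector machines. arXiv:2308.16898, 2023.
\bibitem[Xu et al.(2020)]{xu} T. Xu, Z. Wang, Y. Liang. Improving sample complexity bounds for (natural) actor-critic algorithms. \emph{NeurIPS}, 2020.
\end{thebibliography}

\section{Appendix}

Throughout, $c$ and $C$ are positive constants that may change from line to line and may depend on the path.

\subsection{Two Lemmas on Tame Functions and Proof of Proposition \ref{prop:dom}}\label{app:tame}

Definable means definable in $\R^\R_{\rm an}$ with real parameters. We use the following facts \citep{miller,vdd}.
\begin{enumerate}[label=(D\arabic*)]
\item Anything described by a first-order formula in definable sets is definable. This includes compositions, derivatives and infima.
\item If a definable family of sets $X_r$ is nonempty for arbitrarily large $r\in\R$, then it is nonempty for all large $r$, and there is a definable selection $r\mapsto x(r)\in X_r$.
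\item A definable function $\chi$ on a half-line $(r_0,\infty)$ is eventually $C^1$. Either it is eventually zero, or $\chi(r)/r^\lambda$ has a finite nonzero limit for some real $\lambda$, and then $r\chi'(r)/\chi(r)\to\lambda$.
\item The structure $\R_{\rm an,exp}$, which also contains the exponential function, is o-minimal. In particular, a countable set definable in it is finite.
\end{enumerate}
If $F$ is tame, then $F(z)$ and $\nabla F(z)$ are definable functions of $e^z=(e^{z_1},\dots,e^{z_n})$. We apply (D2) in these exponential coordinates and parameterize the selection by $\sigma=\log r$. We call the result a \emph{tame curve} $z(\sigma)$. By (D3), $z'(\sigma)$ converges, and every definable quantity $\chi$ along the curve satisfies $d\chi/d\sigma=O(|\chi|)$.

\begin{lemma}\label{lem:bounded}
Let $F$ be tame. If $F(z_j)\ne0$ and $\nabla F(z_j)/F(z_j)\to-v$, then $\log|F(z_j)|+v^\top z_j$ is bounded.
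\end{lemma}

\begin{proof}
The function $G=e^{v^\top z}F$ is tame, and $\nabla G/G\to0$ along the sequence. Suppose that $\log|G(z_j)|$ is unbounded. Then
\[
X_r=\{z:\ G\ne0,\ \ \|\nabla G\|\le|G|/r,\ \ |G|+1/|G|\ge r\}
\]
is nonempty for every $r>0$. Take a tame curve with $z(\sigma)\in X_{e^\sigma}$. Since $z'$ is bounded, the derivative of $\log|G|$ along it is $O(e^{-\sigma})$. So $\log|G|$ is bounded on the curve, which contradicts $|G|+1/|G|\ge e^\sigma$.
\end{proof}

It follows that for every $f_0\in\R$ there is $\kappa>0$ such that
\begin{equation}\label{eq:loj}
\|\nabla F(z)\|\ge\kappa|F(z)-f_0|\qquad\text{whenever }|F(z)-f_0|\le\kappa .
\end{equation}
Otherwise some sequence would have $0\ne F-f_0\to0$ and $\nabla F/(F-f_0)\to0$, contradicting the lemma for $F-f_0$ and $v=0$. This is a logarithmic analogue of the Bochnak--\L ojasiewicz inequality used by \citet{kmp}.

\begin{proof}[Proof of Proposition \ref{prop:dom}]
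Let $\mathcal V$ be the set of limits of $J(z_j)$ along sequences with $\nabla J(z_j)\to0$. It is nonempty and bounded because $J$ is bounded. By \eqref{eq:loj} it has no accumulation point, so it is finite. If no $\kappa$ worked, there would be a sequence with $\|\nabla J(z_j)\|<\mathrm{dist}(J(z_j),\mathcal V)/j$. Along a subsequence $J(z_j)$ tends to a point of $\mathcal V$, which contradicts \eqref{eq:loj} at that point.
\end{proof}

The second lemma is the approximate Euler identity. A function with $F(x+\sigma w)=e^{-\sigma}F(x)$ satisfies $F+w^\top\nabla F=0$. Every tame function nearly satisfies this identity at points where $F$ is small and $x/\log(1/F)$ is close to $w$. To allow for errors, we let a number $y$ stand in for $F$, and a number $N$ for the size of the gradient.

\begin{lemma}\label{lem:euler}
Let $F(u,x)$ be tame, $w\in\R^d$ and $\nu>0$. For all sufficiently small $\kappa>0$ the following holds. Suppose that $0<y\le\kappa$, $N>0$, and at the point $(u,x)$,
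\begin{equation}\label{eq:slack}
|F-y|+\|\nabla_uF\|\le y^\nu N,\qquad\|\nabla_xF\|\le2N .
\end{equation}
If $\|x-w\log(1/y)\|\le\kappa\log(1/y)$, then $|y+w^\top\nabla_xF|\le y^\kappa N$.
\end{lemma}

\begin{proof}
The statement weakens as $\kappa<1$ decreases, so suppose that it fails for $\kappa=1/j$ for all $j\ge2$. Put $\chi=|y+w^\top\nabla_xF|/N$. Let $X_r$ be the set of $(u,x,N)$ that satisfy $N>0$, \eqref{eq:slack} and $\chi>0$, with $y=1/r$. On $X_r$ define
\[
\Psi=\max\big\{1/\chi,\ \exp\|x-w\log r\|_\infty\big\}\ge1 .
\]
Both $X_r$ and $\Psi$ are definable in $(r,e^u,e^x,N)$. The failures give numbers $r_j\ge j$ and points of $X_{r_j}$ with $\Psi\le r_j^{1/j}$. By (D2) and (D3), $\inf_{X_r}\Psi\sim cr^\lambda$, and these points force $\lambda=0$. Hence there is a tame curve with $y=e^{-\sigma}$ along which $\Psi$ is bounded.

On this curve $x-w\sigma$ is bounded, so $x'\to w$. Also $u'$ is bounded, and $(F-y)'=O(|F-y|)=o(N)$. The chain rule and \eqref{eq:slack} give
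\[
-y+o(N)=F'=u'^\top\nabla_uF+x'^\top\nabla_xF=w^\top\nabla_xF+o(N).
\]
Thus $\chi\to0$, which contradicts the boundedness of $\Psi$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:flow}}\label{app:flow}

We use induction on $d$. Only the assertions about the expansion \eqref{eq:flow} are needed from the induction hypothesis, and they are vacuous for $d=0$. Let $d\ge1$, and write $p=\nabla_xF$ and $q=\nabla_uF$ along the path. Pointwise estimates below hold for almost every sufficiently large time.

\vspace{2mm}\noindent{\bf Step 1: Change of time.}
After renaming $\delta$, we may assume that $\int_t^\infty\varepsilon^2=O(t^{-1-4\delta})$ with $0<\delta\le1/4$. Enlarging $\varepsilon$, we may also assume that $\varepsilon\ge t^{-1-2\delta}$. Summation over dyadic intervals shows that
\[
E(t):=\int_t^\infty s^{2\delta}\varepsilon(s)^2\,ds\asymp t^{-1-2\delta}.
\]
In particular $E=O(\varepsilon)$. By \eqref{eq:hyp}, $\big|\dot f+\|p\|^2\big|\le\varepsilon\|p\|+\varepsilon^2$, so
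\[
N^2:=-\frac d{dt}(f+E)=\big(1+O(t^{-\delta})\big)\big(\|p\|^2+t^{2\delta}\varepsilon^2\big)>0 .
\]
Thus $f+E$ decreases to a limit $f_\infty$. Subtract this constant from $F$, and put $y=f+E$. Then $y=\int_t^\infty N^2\ge E/2\ge t^{-2}$, so $t^{-\delta}\le y^{\delta/2}$. Since $\varepsilon=O(t^{-\delta}N)$, we obtain with $\nu=\delta/4$ that
\begin{equation}\label{eq:errors}
\varepsilon+\|q\|+|f-y|\le y^\nu N,\qquad\max\{\|p\|,\|\dot x\|\}\le(1+y^\nu)N .
\end{equation}
By \eqref{eq:loj}, $|f|\le C(\|p\|+\|q\|)$, and therefore $y\le CN$.

We use $g=\log(1/y)$ as the new time and write primes for $d/dg$. The derivative $\dot g=N^2/y$ is locally integrable and locally bounded away from zero. So the change of time and its inverse are both locally absolutely continuous. Put $\Lambda=y^2/N^2$, which is bounded. Then
\begin{equation}\label{eq:clock}
t'=e^g\Lambda,\qquad x'=\frac{y\,\dot x}{N^2},\qquad\|x'\|^2\le\Lambda+O(e^{-\nu g}).
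\end{equation}

\vspace{2mm}\noindent{\bf Step 2: The ratio $x/g$ converges.}
By \eqref{eq:clock}, $x/g$ is bounded. Let $w$ be one of its limit points of smallest norm, and put
\[
\psi=x-gw,\qquad h=-w^\top\psi .
\]
Take $\kappa\le\nu$ from Lemma \ref{lem:euler}. Whenever $\|\psi\|\le\kappa g$, that lemma and \eqref{eq:errors} give
\begin{equation}\label{eq:euler}
|y+w^\top p|\le y^\kappa N,\qquad\text{and hence}\qquad w^\top x'=\Lambda+O(e^{-\kappa g}).
\end{equation}
Combining this with \eqref{eq:clock}, we find at such times that
\begin{equation}\label{eq:key}
\|\psi'\|^2=\|x'\|^2-2w^\top x'+\|w\|^2\le\|w\|^2-w^\top x'+O(e^{-\kappa g})=h'+O(e^{-\kappa g}).
\end{equation}

Choose $g_j\to\infty$ with $\psi(g_j)/g_j\to0$. Let $I_j$ be the largest interval starting at $g_j$ on which $\|\psi\|\le\kappa g$. For $g\in I_j$, Cauchy--Schwarz and \eqref{eq:key} give
\[
\|\psi(g)-\psi(g_j)\|^2\le g\,\big(h(g)-h(g_j)+O(1)\big).
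\]
Hence $\|\psi\|^2/g^2\le h/g+o(1)$, uniformly on $I_j$ as $j\to\infty$. On the other hand, the minimality of $\|w\|$ gives, with the same uniformity,
\[
\|w\|^2-o(1)\le\frac{\|x\|^2}{g^2}=\|w\|^2-\frac{2h}g+\frac{\|\psi\|^2}{g^2}.
\]
Together these yield $\|\psi\|^2/g^2\le\frac12\|\psi\|^2/g^2+o(1)$, so $\sup_{I_j}\|\psi\|/g\to0$. At a finite right endpoint of $I_j$ this ratio would equal $\kappa$. Therefore $I_j=[g_j,\infty)$ for large $j$. We conclude that $\psi=o(g)$, and that \eqref{eq:euler} and \eqref{eq:key} hold at almost all large times.

Suppose that $w=0$. Then $\|x'\|=O(e^{-\kappa g/2})$ by \eqref{eq:key}, so $x$ converges. Also $\Lambda\to0$ by \eqref{eq:euler}, so \eqref{eq:clock} gives $ty=te^{-g}\to0$, and hence $tf\to0$. Finally $\int_t^\infty\|p\|^2=O(y)=o(1/t)$, which forces $\liminf t\|p\|=0$. The theorem then holds with every $w_j=0$. From now on let $w\ne0$, and set $w_1=w$.

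\vspace{2mm}\noindent{\bf Step 3: The component along $w$.}
Since $h=o(g)$, there is a sequence of times tending to infinity, outside the exceptional null set, along which $\limsup h'\le0$. Along it, $x'\to w$ by \eqref{eq:key}, and $\Lambda\to\|w\|^2$ by \eqref{eq:euler}. Thus $N\asymp y$ at these times, and \eqref{eq:errors} gives
\begin{equation}\label{eq:sequence}
\frac fy\to1,\qquad\frac qf\to0,\qquad-\frac pf=\frac{x'}\Lambda+o(1)\to\frac w{\|w\|^2}.
\end{equation}
Apply Lemma \ref{lem:bounded} with $v=(0,w/\|w\|^2)$. It shows that
\[
\log f+\frac{w^\top x}{\|w\|^2}=-\frac h{\|w\|^2}+o(1)
\]
is bounded along this sequence. By \eqref{eq:key}, the negative part of $h'$ is integrable. It follows that $h'$ is integrable and that $h$ converges.

By \eqref{eq:clock} and \eqref{eq:euler}, $t'=e^g\big(\|w\|^2-h'+O(e^{-\kappa g})\big)$. Integration and dominated convergence give $ty=te^{-g}\to\|w\|^2$. Since $tE\to0$, we get $tf\to\|w\|^2$. Then \eqref{eq:sequence} shows that $tp\to-w$ along the sequence. Moreover, for some constant $r_0$,
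\begin{equation}\label{eq:radial}
r:=\frac{w^\top x}{\|w\|^2}=g-\frac h{\|w\|^2}=\log t+r_0+o(1).
\end{equation}

\vspace{2mm}\noindent{\bf Step 4: Reduction of the dimension.}
Write $x=rw+\bar x$, and identify $w^\perp$ isometrically with $\R^{d-1}$. Define
\[
\bar u=(u,r),\qquad Z=e^{r-r_0},\qquad\bar F(\bar u,\bar x)=Z\,F(u,rw+\bar x),\qquad\tau=\int^t\frac{ds}{Z(s)}.
\]
The function $\bar F$ is tame. Along the path, $Z\sim t\asymp1/y$, $\tau\sim\log t$ and $\bar F\to\|w\|^2$. We check \eqref{eq:hyp} for $\bar F$ in the time $\tau$.

The vector $d\bar x/d\tau+\nabla_{\bar x}\bar F$ is the projection of $Z(\dot x+p)$ onto $w^\perp$. Also $\nabla_u\bar F=Zq$ and $\partial_r\bar F=Z(f+w^\top p)$. By \eqref{eq:errors} and \eqref{eq:euler}, all three are $O(Zy^\kappa N)$. Since $dr/d\tau=O(ZN)$,
\[
\Big|\frac{d\bar u}{d\tau}^{\!\top}\nabla_{\bar u}\bar F\Big|\le Z^2|\dot u^\top q|+\Big|\frac{dr}{d\tau}\,\partial_r\bar F\Big|=O(Z^2y^\kappa N^2).
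\]
So \eqref{eq:hyp} holds with $\bar\varepsilon=CZy^{\kappa/2}N$. Using $d\tau=dt/Z$ and $N^2=-\dot y$, we obtain
\[
\int_\tau^\infty\bar\varepsilon^{\,2}\le C\int_t^\infty y^{\kappa-1}(-\dot y)=O(y^\kappa)=O(\tau^{-2}).
\]
The induction hypothesis now gives $\bar x=\sum_{j=2}^dw_j\ell_{j-1}(\tau)+\bar x_\infty+o(1)$, with pairwise orthogonal $w_j\in w^\perp$, of which all those after a zero one vanish. Since $\tau\sim\log t$, we have $\ell_{j-1}(\tau)=\ell_j(t)+o(1)$ for $j\ge2$. Together with \eqref{eq:radial}, this proves \eqref{eq:flow}. \qed

\subsection{From Iterates to Paths}\label{app:discrete}

\begin{lemma}\label{lem:discrete}
Let $F$ be tame and bounded below, with $L$-Lipschitz gradient and Lipschitz Hessian. Let $\eta_k=\eta k^{-\alpha}$ with $0\le\alpha<1$, and let $\eta<2/L$ if $\alpha=0$. Suppose that, for some $\delta\in(0,1/2]$,
\[
x_{k+1}=x_k-\eta_k(p_k+e_k),\qquad p_k=\nabla F(x_k),\qquad\sum_{j\ge k}\eta_j\|e_j\|^2=O(t_k^{-1-\delta}).
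\]
Then $\sum_{j\ge k}\eta_j\|p_j\|^2$ and $\|p_k\|^2$ are both $O(1/t_k)$. Moreover, the piecewise linear path with $x(t_k)=x_k$ satisfies the hypotheses of Theorem \ref{thm:flow} with $n=0$.
\end{lemma}

\begin{proof}
For large $k$, smoothness and Young's inequality give
\[
F(x_{k+1})\le F(x_k)-c\eta_k\|p_k\|^2+C\eta_k\|e_k\|^2 .
\]
Hence $F(x_k)$ has a limit $f_\infty$. The sequence $y_k=F(x_k)-f_\infty+C\sum_{j\ge k}\eta_j\|e_j\|^2$ decreases to zero, with $y_{k+1}\le y_k-c\eta_k\|p_k\|^2$.

Let $k$ be large, and read $1/0$ as $\infty$. If $y_k\ge1/t_k$, then $F(x_k)-f_\infty\ge y_k/2$. In that case \eqref{eq:loj} gives $y_{k+1}\le y_k-c\eta_ky_k^2$, so $1/y_{k+1}\ge1/y_k+c\eta_k$. If instead $y_k<1/t_k$, then $1/y_{k+1}\ge t_k\ge t_{k+1}/2$. By induction $y_k=O(1/t_k)$, which proves the first bound.

The indices $j\ge k$ with $t_j\le t_k+1$ have total step-size at least one. One of them therefore has $\|p_j\|^2=O(1/t_k)$. For that index, Cauchy--Schwarz gives $\|x_j-x_k\|^2=O(1/t_k)$. The second bound follows from the Lipschitz property.

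It remains to bound the tail integral of $\varepsilon^2$, where $\varepsilon=\|\dot x+\nabla F(x)\|$.

\vspace{2mm}\noindent{\bf Case (i): $\alpha>0$.} On $(t_k,t_{k+1})$ we have $\varepsilon\le C\|e_k\|+L\eta_k\|p_k\|$. Thus $\int_{t_k}^\infty\varepsilon^2=O(t_k^{-1-\delta}+\eta_k^2/t_k)$. This suffices because $\eta_k\asymp t_k^{-\alpha/(1-\alpha)}$.

\vspace{2mm}\noindent{\bf Case (ii): $\alpha=0$.} Here $t_k\asymp k$, and both $p_k$ and $e_k$ tend to zero. Let $H_k=\nabla^2F(x_k)$ and $v_k=H_kp_k$. Taylor's formula gives $\varepsilon\le C(\|v_k\|+\|e_k\|+\|p_k\|^2)$ on $(t_k,t_{k+1})$, and
\[
p_{k+1}=p_k-\eta v_k+r_k,\qquad\|r_k\|\le C(\|e_k\|+\|p_k\|^2).
\]
Since $\|H_k\|\le L$ and the Hessian is Lipschitz,
\[
p_{k+1}^\top v_{k+1}\le p_k^\top v_k-\eta(2-\eta L)\|v_k\|^2+C\|r_k\|\big(\|v_k\|+\|r_k\|\big)+C\big(\|p_k\|+\|e_k\|\big)^3 .
\]
Young's inequality turns this into
\[
c\|v_k\|^2\le p_k^\top v_k-p_{k+1}^\top v_{k+1}+C\big(\|p_k\|^3+\|e_k\|^2\big).
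\]
By the first bound, some $i\in[k/2,k]$ has $\|p_i\|^2=O(k^{-2})$. The two bounds together give $\sum_{j\ge i}\|p_j\|^3=O(k^{-3/2})$. Summing the last display from $i$ to infinity yields $\sum_{j\ge k}\|v_j\|^2=O(k^{-1-\delta})$. Hence $\int_{t_k}^\infty\varepsilon^2=O(k^{-1-\delta})$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

We first average out the martingale noise. Let $z_1=0$, $z_{k+1}=(1-k^{-\alpha})z_k+\eta_k\zeta_k$ and $x_k=\theta_k-z_k$. With $F=-J$, \eqref{eq:decomp} becomes
\[
x_{k+1}=x_k-\eta_k(\nabla F(x_k)+e_k),\qquad\|e_k\|\le\|\beta_k\|+(L+1/\eta)\|z_k\| .
\]
Since $\zeta_k$ is conditionally centered,
\begin{equation}\label{eq:filter}
\E[\|z_{k+1}\|^2\mid\mathcal F_k]\le(1-k^{-\alpha})\|z_k\|^2+\eta_k^2\,\E[\|\zeta_k\|^2\mid\mathcal F_k].
\end{equation}
Because $\alpha<1$, induction gives $\E\|z_k\|^2=O(k^{-\alpha-m})$. Condition \eqref{eq:cond} says exactly that $\min\{2b,\alpha+m\}>2(1-\alpha)$. For small $\delta>0$, the series
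\begin{equation}\label{eq:series}
\sum_k\eta_kt_k^{1+\delta}\big(\|\beta_k\|^2+\|z_k\|^2\big)
\end{equation}
therefore has finite expectation, and converges almost surely.

Next multiply \eqref{eq:filter} by $t_{k+1}$. For large $k$ we have $t_{k+1}(1-k^{-\alpha})\le t_k$. The last term then has expectation $O(k^{1-3\alpha-m})$, which is summable. By the supermartingale convergence theorem, $t_k\|z_k\|^2$ converges almost surely. Its expectation is $O(k^{1-2\alpha-m})$ and tends to zero, so the limit is zero.

Fix an outcome on which \eqref{eq:series} converges and $t_k\|z_k\|^2\to0$. By Lemmas \ref{lem:tame} and \ref{lem:discrete}, Theorem \ref{thm:flow} applies to the path $x(t)$ through the points $x_k$. Since $z_k\to0$, this proves \eqref{eq:main} and (ii). Part (i) follows by applying \eqref{eq:main} to the differences $\phi(s,a)-\phi(s,a')$.

For (iii), the value is continuous in the policy table, so $\lim J(x_k)=J(\pi_\infty)$. By Lemma \ref{lem:discrete},
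\[
|J(\theta_k)-J(x_k)|\le\|\nabla J(x_k)\|\,\|z_k\|+L\|z_k\|^2=o(1/t_k).
\]
The first claim now follows from Theorem \ref{thm:flow}. Lemma \ref{lem:discrete} and \eqref{eq:series} also give $\sum_{j\ge k/2}\eta_j\|\nabla J(\theta_j)\|^2=O(1/t_k)$. The step-sizes with $k/2\le j\le k$ have sum $\asymp t_k$, which gives the second claim.

For (iv), the limiting value lies in the finite set $\mathcal V$ constructed in the proof of Proposition \ref{prop:dom}. Fix $J_0\in\mathcal V$ and put $G=J_0-J$. Let $\mathcal W$ be the set of $w\ne0$ for which some sequence of points $x$ satisfies
\[
0<G(x)\to0,\qquad\frac x{\log(1/G(x))}\to w,\qquad-\frac{\nabla G(x)}{G(x)}\to\frac w{\|w\|^2}.
\]
By Theorem \ref{thm:flow}, $w_1\in\mathcal W\cup\{0\}$ whenever $J(\pi_\infty)=J_0$. It suffices to show that $\mathcal W$ is finite.

Fix $w_0\in\mathcal W$ and take $\kappa$ from Lemma \ref{lem:euler} for $G$, $w_0$ and $\nu=1$. Let $w\in\mathcal W$ satisfy $\|w-w_0\|<\kappa$. Apply the lemma along the sequence for $w$, with $y=G$ and $N=G+\|\nabla G\|$. Dividing by $G$ and passing to the limit gives $w_0^\top w=\|w\|^2$, that is,
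\[
\|w\|^2=\|w_0\|^2-\|w-w_0\|^2 .
\]
So each point of $\mathcal W$ is the unique maximizer of the norm over the intersection of $\mathcal W$ with some rational ball. Hence $\mathcal W$ is countable. It is definable in $\R_{\rm an,exp}$, and so it is finite by (D4). \qed

\subsection{Proof of Corollary \ref{cor:margin}}\label{app:margin}

We work on the path $x(t)$ of the preceding proof, along which $\pi_{x(t)}\to\pi_\infty$. Since advantages have mean zero under the policy,
\[
\nabla J(x)=-\frac1{1-\gamma}\sum_{s,a}\rho_x(s)\,\pi_x(a\mid s)\,A_x(s,a)\,\chi_{sa},
\]
where $\rho_x(s)$ is the state marginal. Let $U$ be the span of the vectors $\chi_{sa}$ with $s\in\cS$ and $a\in\cA_\infty(s)$, and let $\Pi$ be the orthogonal projection onto $U^\perp$. For such pairs $x(t)^\top\chi_{sa}$ has a finite limit. Hence the component of $x(t)$ in $U$ converges, and $w_1\in U^\perp$.

Put $\Sigma=\sum_{\mathcal D}\pi_x(a\mid s)$. A trajectory can leave $\cS_\infty$ only through a pair in $\mathcal D$, so $\rho_x(s)=O(\Sigma)$ for $s\notin\cS_\infty$. At such a state, each action has either $\Pi\chi_{sa}=0$ or $\pi_x(a\mid s)\to0$. Therefore
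\begin{equation}\label{eq:kkt}
\Pi\nabla J(x(t))=\sum_{\mathcal D}c_{sa}\,\pi_{x(t)}(a\mid s)\,\Pi\chi_{sa}+o(\Sigma),\qquad c_{sa}=-\frac{\rho_{\pi_\infty}(s)A_{\pi_\infty}(s,a)}{1-\gamma}>0 .
\end{equation}
On $\mathcal D$ we have $x(t)^\top\chi_{sa}\to\infty$. For one large time $T$, the vector $z=\Pi x(T)$ thus satisfies $z^\top\chi_{sa}>0$ on $\mathcal D$. By \eqref{eq:kkt}, $z^\top\nabla J(x(t))\ge c\Sigma$ for large $t$.

By Theorem \ref{thm:flow}, $t\nabla J(x(t))\to w_1$ along a sequence of times, so $t\Sigma$ is bounded along it. For $(s,a)\in\mathcal D$, the expansion \eqref{eq:flow} gives
\[
\pi_{x(t)}(a\mid s)=t^{-w_1^\top\chi_{sa}+o(1)}.
\]
Hence $w_1^\top\chi_{sa}\ge1$, and $w_1$ is feasible for \eqref{eq:svm}. Along a subsequence, $t\,c_{sa}\pi_{x(t)}(a\mid s)$ tends to some $\mu_{sa}\ge0$, which vanishes if $w_1^\top\chi_{sa}>1$. Multiplying \eqref{eq:kkt} by $t$ and passing to the limit gives
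\[
w_1=\sum_{\mathcal D}\mu_{sa}\Pi\chi_{sa}.
\]
These are the Karush--Kuhn--Tucker conditions of the strictly convex program \eqref{eq:svm}, so $w_1$ is its unique solution. \qed

\end{document}
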